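# Two-Sample Tests for Matrix-Valued Data: Identification and Exact Separation Rates for Higher-Rank Projection Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li, You and Zhang compare distributions of $p\times q$ matrices through the double projection-averaging characteristic-function-based distance (DPCD). Their main theorem asserts that it vanishes only for equal distributions. We show that this fails whenever $p,q\ge2$, and we replace it with a sharp quantitative result. Averaging over projections built from $\nu$ rank-one terms preserves the closed form and the computational cost. The resulting distance identifies all distributions if and only if $\nu\ge\min(p,q)$. Its permutation test can be tuned to be minimax optimal over Sobolev balls if and only if $\nu\ge(p+q)/2$. Between these thresholds we find the exact separation rate, with a lower bound that holds for every bandwidth. We also treat real $\nu$, and low-rank, symmetric and symmetric positive-definite (SPD) data. Finally, the test detects high-dimensional alternatives against which every test based on Euclidean distances is asymptotically powerless.

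**Keywords:** matrix-valued data, two-sample test, projection averaging, inverse multiquadric kernel, minimax separation rate

## 1. Introduction

An electroencephalogram is a time-by-channel array, and a day of stock returns is often summarized by a covariance matrix. Comparing two groups of such observations is a two-sample problem for matrices. For random matrices $\mathbf X,\mathbf Y\in\mathbb R^{p\times q}$, the hypotheses are
$$H_0:P_{\mathbf X}=P_{\mathbf Y}\qquad\text{versus}\qquad H_1:P_{\mathbf X}\ne P_{\mathbf Y}.\tag{1}$$

For vectors, standard tools include the maximum mean discrepancy (MMD; Gretton et al., 2012), the energy distance (Székely and Rizzo, 2013) and projection averaging (Baringhaus and Franz, 2004; Kim et al., 2020). With a shrinking bandwidth, MMD tests attain the minimax rate over Sobolev balls for the Gaussian kernel (Li and Yuan, 2024; Kim et al., 2022) and for a class of integrable product kernels (Schrab et al., 2023). For SPD matrices, Ouimet (2026) gives a test based on Wishart density estimators.

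Liu, Li, You and Zhang (hereafter LLYZ) approach (1) by comparing $\mathbf a^T\mathbf X\mathbf b$ with $\mathbf a^T\mathbf Y\mathbf b$ for Gaussian vectors $\mathbf a,\mathbf b$. Their Theorem 1(i) expresses the resulting DPCD through determinants. Their Theorem 1(ii) claims that it is zero only under $H_0$.

This claim is false. Let $\mathbf X$ be a uniformly random rotation of the plane and $\mathbf Y$ a uniformly random reflection. For every $\mathbf b$, both $\mathbf X\mathbf b$ and $\mathbf Y\mathbf b$ are uniform on the circle of radius $\|\mathbf b\|$, so the DPCD is zero. Yet $\det\mathbf X=1$ and $\det\mathbf Y=-1$. Padding with zeros covers all $p,q\ge2$. The error is in the proof of their Lemma 1, which deduces the law of a sum from the marginal laws of its terms.

We therefore replace the single term $\mathbf a\mathbf b^T$ by a sum of $\nu$ such terms and ask how large $\nu$ must be. Our results are the following.

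(a) We find the exact condition on $\nu$ for identification of general, low-rank, symmetric and SPD distributions, without moment assumptions (Theorems 1 and 2).

(b) For every identifying $\nu$, we find the best separation rate that the permutation test attains over all bandwidths, including logarithmic factors (Theorem 3). This is our main result.

(c) We deduce that the test is minimax optimal exactly when its kernel is square integrable (Corollary 1). Integrability is not needed.

(d) We exhibit high-dimensional alternatives that the test detects with a fixed sample size, and that no test based on Euclidean distances detects (Theorem 4).

Section 2 defines the distance and Section 3 analyses the test. Section 4 compares it with earlier methods, and Section 5 records limitations. Proofs are in the appendices.

## 2. Methodology

By transposition we may assume $p\ge q$. Put $d=pq$ and $\langle\mathbf t,\mathbf z\rangle=\operatorname{tr}(\mathbf t^T\mathbf z)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\varphi_{\mathbf X}(\mathbf t)=Ee^{i\langle\mathbf t,\mathbf X\rangle}$.

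### 2.1 $\mathrm{DPCD}_\nu$ for matrix-valued data

The correct projection lemma involves the rank of the data.

**Lemma 1.** *Let $1\le r\le q$ and $k\ge1$ be integers. The following statement holds if and only if $k\ge r$: any two random matrices of rank at most $r$, whose characteristic functions agree at all matrices of rank at most $k$, have the same law.*

Call $\nu$ *admissible* if $\nu\in\{1,\dots,q-1\}\cup(q-1,\infty)$. Throughout, $\nu$ is admissible. Then the Wishart law $W_q(\nu,\mathbf I)$ exists, and $\mathbf S\sim W_q(\nu,\mathbf I)$ satisfies
$$E\exp\{-\operatorname{tr}(\mathbf M\mathbf S)/2\}=\det(\mathbf I+\mathbf M)^{-\nu/2},\qquad\mathbf M\succeq0.\tag{2}$$
For $\nu>q-1$, it has a positive density on the SPD cone (Muirhead, 1982, Section 3.2).

Let $\mathbf T=\mathbf G\mathbf S^{1/2}$, where $\mathbf G$ is an independent $p\times q$ standard Gaussian matrix. For integer $\nu$, $\mathbf T$ has the law of $\sum_{j=1}^\nu\mathbf a_j\mathbf b_j^T$ with independent standard Gaussian vectors. To see this, condition on the $\mathbf b_j$.

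**Definition 1.** *For $\gamma>0$, let*
$$\mathrm{DPCD}_\nu(\mathbf X,\mathbf Y)=E\,|\varphi_{\mathbf X}(\sqrt\gamma\,\mathbf T)-\varphi_{\mathbf Y}(\sqrt\gamma\,\mathbf T)|^2,\qquad K(\mathbf z)=\det(\mathbf I_q+\gamma\mathbf z^T\mathbf z)^{-\nu/2}.$$

The distance of LLYZ is the case $\nu=1$. The bandwidth is $\gamma^{-1/2}$.

**Theorem 1.** *(i) With subscripts denoting independent copies,*
$$\mathrm{DPCD}_\nu(\mathbf X,\mathbf Y)=EK(\mathbf X_1-\mathbf X_2)-2EK(\mathbf X_1-\mathbf Y_1)+EK(\mathbf Y_1-\mathbf Y_2).$$

*(ii) Let $1\le r\le q$. The implication $\mathrm{DPCD}_\nu(\mathbf X,\mathbf Y)=0\Rightarrow P_{\mathbf X}=P_{\mathbf Y}$ holds for all random matrices of rank at most $r$ if and only if $\nu>r-1$. In particular, $\mathrm{DPCD}_\nu$ identifies all laws if and only if $\nu>q-1$.*

Thus the repair changes only an exponent, and the original DPCD remains valid for rank-one data.

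### 2.2 Symmetric and SPD matrix-valued data

On the space $\mathbb S_p$ of symmetric matrices, LLYZ use the projections $\mathbf a^T\mathbf X\mathbf a$. These also fail to identify the law. For independent standard normal $\xi_1,\xi_2$, the matrices
$$\begin{pmatrix}\xi_1&0\\0&\xi_1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\xi_1&\xi_2\\\xi_2&-\xi_1\end{pmatrix}$$
both have projection law $N(0,\|\mathbf a\|^4)$. This contradicts their Theorem 2(ii). The exponentials of these matrices give a counterexample for their logarithmic SPD distance.

**Theorem 2.** *Let $p=q\ge2$. Then $\mathrm{DPCD}_\nu$ identifies all laws on $\mathbb S_p$ if and only if $\nu>p-1$. The same condition is necessary and sufficient for $\mathrm{DPCD}_\nu(\operatorname{Log}\mathbf X,\operatorname{Log}\mathbf Y)$ to identify all SPD laws.*

## 3. Asymptotic properties

### 3.1 Permutation test

Take independent samples of sizes $2\le n\le m$. Put $N=n+m$ and $\mathbf Z=(\mathbf X_1,\dots,\mathbf X_n,\mathbf Y_1,\dots,\mathbf Y_m)$. The unbiased estimator of $\mathrm{DPCD}_\nu$ is
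$$U(\mathbf Z)=\sum_{i\ne j}c_{ij}K(\mathbf Z_i-\mathbf Z_j),\qquad c_{ij}=\begin{cases}1/\{n(n-1)\},&i,j\le n,\\1/\{m(m-1)\},&i,j>n,\\-1/(nm),&\text{otherwise.}\end{cases}$$
Let $R$ be an independent uniform permutation of $\{1,\dots,N\}$, and define
$$\hat p(\mathbf Z)=P\{U(\mathbf Z_R)\ge U(\mathbf Z)\mid\mathbf Z\}.$$
The test rejects when $\hat p\le\alpha$. By exchangeability, it has level $\alpha$.

**Proposition 1.** *Suppose $D=\mathrm{DPCD}_\nu(\mathbf X,\mathbf Y)>0$, and let $\varsigma^2=\max_{i\ne j}EK(\mathbf Z_i-\mathbf Z_j)^2$. For a universal constant $C$,*
$$P(\hat p>\alpha)\le C\Big\{\frac{\varsigma}{nD}+\frac{\varsigma^2}{\alpha n^2D^2}\Big\}.$$

### 3.2 Exact separation rates

Let $\Omega=[-1/2,1/2]^{p\times q}$, and fix $s,L>0$ and $M\ge2$. Define the Sobolev seminorm by
$$|u|_s^2=(2\pi)^{-d}\int\|\mathbf t\|^{2s}|\hat u(\mathbf t)|^2\,d\mathbf t,\qquad\hat u(\mathbf t)=\int e^{i\langle\mathbf t,\mathbf z\rangle}u(\mathbf z)\,d\mathbf z.$$
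Let $\mathcal F(\rho)$ be the set of pairs of densities $(f,g)$ supported in $\Omega$ with
$$f,g\le M,\qquad|f-g|_s\le L,\qquad\|f-g\|_2\ge\rho.$$
Write $\operatorname{Pow}_\gamma(f,g)=P(\hat p\le\alpha)$ when $\mathbf X\sim f$ and $\mathbf Y\sim g$.

For $1\le j\le q$, put $k_j=p+q+1-2j$. These numbers sum to $d$. Define
$$d_\nu=d+\sum_{j=1}^q(k_j-2\nu)_+,\qquad\ell=I\{2\nu\in\{k_1,\dots,k_q\}\},\qquad\rho_n=\Big\{\frac{(\log n)^\ell}{n^2}\Big\}^{s/(4s+d_\nu)}.$$

**Theorem 3.** *Fix $\alpha,\eta\in(0,1)$ and $\Lambda\ge1$. There are positive constants $c_0,C_0,n_0$, depending only on $p,q,\nu,s,L,M,\Lambda,\alpha,\eta$, such that the following hold for $n_0\le n\le m\le\Lambda n$.*

*(i) If $\nu>q-1$ and $\gamma=\rho_n^{-2/s}$, then*
$$\inf_{(f,g)\in\mathcal F(C_0\rho_n)}\operatorname{Pow}_\gamma(f,g)\ge1-\eta.$$

*(ii) For every admissible $\nu$,*
$$\sup_{\gamma>0}\ \inf_{(f,g)\in\mathcal F(c_0\rho_n)}\operatorname{Pow}_\gamma(f,g)\le\alpha+\eta.$$

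*(iii) If $\nu\le q-1$, there is a pair $(f,g)\in\mathcal F(c_0)$, not depending on $n$ or $m$, such that $\operatorname{Pow}_\gamma(f,g)\le\alpha+\eta$ for all $\gamma\le n^{4/d}$.*

**Corollary 1.** *(i) Some choice of $\gamma=\gamma_n$ attains the minimax separation rate $n^{-2s/(4s+d)}$ if and only if $\nu>(p+q-1)/2$. This is equivalent to $K\in L^2(\mathbb R^{p\times q})$. In that case Theorem 3(i) holds without the support restriction.*

*(ii) Let $p=q\ge2$ and $\nu>p-1$. Then Theorem 3(i) holds for densities on $\mathbb S_p$, without the support restriction, with $\rho_n=n^{-2s/(4s+p(p+1)/2)}$.*

For the $25\times15$ matrices simulated by LLYZ, identification requires 15 rank-one terms and minimax optimality requires 20.

Theorem 3 also sharpens their result where it is correct, namely for $q=\nu=1$. There $K$ is the inverse multiquadric kernel $(1+\gamma\|\mathbf z\|^2)^{-1/2}$ on $\mathbb R^p$. Its best rate is minimax for $p=1$, loses a logarithmic factor for $p=2$, and equals $n^{-s/(2s+p-1)}$ for $p\ge3$.

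### 3.3 Robustness

Theorem 7 of LLYZ concerns contamination fractions $\epsilon=O(n^{-1/2})$ and relies on their identification claim. The corrected distance allows $\epsilon\to1$.

**Corollary 2.** *Fix $\nu>q-1$, $\gamma>0$ and laws $Q_1\ne Q_2$. Let $P_{\mathbf X}=(1-\epsilon)Q_1+\epsilon Q_0$ and $P_{\mathbf Y}=(1-\epsilon)Q_2+\epsilon Q_0$. If $n(1-\epsilon)^2\to\infty$, the power tends to one uniformly in $Q_0$.*

## 4. Related works

### 4.1 Projections and kernel tests

Theorem 1(i) extends the Gaussian integral of LLYZ. The case $r=q$ of Theorem 1(ii) follows from the spectral criterion for characteristic kernels (Sriperumbudur et al., 2010). It parallels the injectivity theorem for the matrix Radon transform (Ournycheva and Rubin, 2004, Theorem 4.9). That directions in an algebraic cone fail to determine a law is also known (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). We use that Fourier construction in Theorem 3(iii).

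Proposition 1 uses the two-moment method of Kim et al. (2022), and the alternatives in Theorem 3(ii) are the random bumps of Ingster (1987). The closest negative results that we know are the suboptimality of fixed-kernel MMD tests (Hagrass et al., 2024) and of an energy-type test (Gerber et al., 2024).

Theorem 3 differs from these in matching an upper bound and in covering the permutation test at every bandwidth. Its upper bound also covers non-integrable kernels, since $K\in L^1$ only for $\nu>p+q-1$. When $d_\nu>d$, other tests detect our alternatives, so a likelihood-ratio argument cannot prove part (ii). We use an anti-concentration bound for the permuted statistic that is uniform in $\gamma$.

### 4.2 Comparison with tests based on Euclidean distances

With $\nu=(p+q)/2$, the test matches the rate of the Gaussian MMD in fixed dimension. In high dimension, where distance-based tests have known weaknesses (Zhu and Shao, 2021), it can do strictly better.

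Call a test *Euclidean* if it uses the data only through the Gram matrix $(\langle\mathbf Z_i,\mathbf Z_j\rangle)_{i,j\le N}$. After vectorization, this includes the energy test and the test of Kim et al. (2020). It also includes all radial-kernel MMD tests, with any distance-based selection or aggregation of bandwidths.

**Theorem 4.** *Fix $q\ge2$ and $n=m$ with $\binom{2n}{n}\ge2/\alpha$. Let $\mathbf E=\operatorname{diag}(1,-1,0,\dots,0)$. Suppose that the rows of $\mathbf X$ are i.i.d. $N_q(0,\mathbf I+\theta\mathbf E)$ and those of $\mathbf Y$ are i.i.d. $N_q(0,\mathbf I-\theta\mathbf E)$. Let $p\to\infty$, $\theta\to0$ and $p\theta^4\to\infty$.*

*(i) With $\gamma=1/p$, the power of the $\mathrm{DPCD}_\nu$ test tends to one, uniformly in $\nu$.*

*(ii) Every sequence of level-$\alpha$ Euclidean tests has power at most $\alpha+o(1)$.*

At $\alpha=0.05$, four observations per group suffice.

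## 5. Discussion

Gaussian projection averaging has two thresholds: $\nu>q-1$ for identification and $\nu>(p+q-1)/2$ for optimal power. Between them, the loss comes from pairs of observations whose difference is close to a nonzero matrix of rank below $q$, or from distant pairs. Such pairs dominate the variance.

The constants in Theorem 3 depend on $p$ and $q$, and the bandwidth in part (i) depends on $s$. Part (ii) covers all deterministic bandwidths, but not data-dependent ones. Theorem 4 makes no optimality claim. We report no simulations. Our counterexamples affect neither the level of the LLYZ permutation test nor its observed power against particular alternatives.

## Appendix A: Proofs

Constants $c,C>0$, and those implicit in $\asymp$, may depend on $p,q,\nu,s,L,M,\Lambda$ only. We write $x\wedge y=\min(x,y)$. The proof of Theorem 3 uses Lemmas 2–5, which are proved in Appendix B.

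Direct calculation gives
$$\sum_{j\ne i}c_{ij}=0,\qquad\sum_{i\ne j}|c_{ij}|=4,\qquad\sum_i\Big(\sum_{j\ne i}|c_{ij}|\Big)^2\le\frac8n,\qquad\Sigma:=\sum_{i\ne j}c_{ij}^2\le\frac6{n^2}.\tag{3}$$
Let $\omega_1,\dots,\omega_N$ be independent, and let $\Delta_{ij}=\Delta_{ji}$ be a function of $(\omega_i,\omega_j)$. Hoeffding's decomposition gives
$$\operatorname{Var}\sum_{i\ne j}c_{ij}\Delta_{ij}\le4\sum_iE\Big\{\sum_{j\ne i}c_{ij}E(\Delta_{ij}\mid\omega_i)\Big\}^2+2\sum_{i\ne j}c_{ij}^2E\Delta_{ij}^2.\tag{4}$$

Define
$$\kappa=\sum_j(k_j\wedge2\nu)=2d-d_\nu,\qquad\sigma(b)=b^{\kappa/2}\{\log(e/b)\}^{\ell/2}\quad(0<b\le1).$$
The function $\sigma$ is bounded. With $h_n=\rho_n^{1/s}$, we have
$$nh_n^{2s+d}\asymp\sigma(h_n).\tag{5}$$

**Proof of Lemma 1.** Let $k\ge r$. For $\mathbf A\in\mathbb R^{p\times k}$ and $\mathbf B\in\mathbb R^{q\times k}$, we have $\varphi_{\mathbf X\mathbf B}(\mathbf A)=\varphi_{\mathbf X}(\mathbf A\mathbf B^T)$. Hence $\mathbf X\mathbf B\overset d=\mathbf Y\mathbf B$ for every $\mathbf B$.

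For $\mathbf x$ of rank at most $k$, apply Gram–Schmidt to the columns of the orthogonal projector onto its column space. Discard zero vectors, then append zero columns to obtain $\mathbf V(\mathbf x)\in\mathbb R^{p\times k}$. This map is Borel, depends only on the column space, and satisfies $\mathbf V(\mathbf x)\mathbf V(\mathbf x)^T\mathbf x=\mathbf x$.

For Lebesgue-almost every $\mathbf B$, the matrices $\mathbf x\mathbf B$ and $\mathbf x$ have the same column space. By Fubini's theorem, for almost every $\mathbf B$, we have $\mathbf V(\mathbf X)=\mathbf V(\mathbf X\mathbf B)$ and $\mathbf V(\mathbf Y)=\mathbf V(\mathbf Y\mathbf B)$ almost surely. For these $\mathbf B$ and all $\mathbf A$,
$$E\exp\{i\langle\mathbf A,\mathbf V(\mathbf X)\rangle+i\operatorname{tr}(\mathbf V(\mathbf X)^T\mathbf X\mathbf B)\}$$
equals the same expression for $\mathbf Y$. Continuity extends the equality to all $\mathbf B$. This expression is the joint characteristic function of $\mathbf V(\mathbf X)$ and $\mathbf V(\mathbf X)^T\mathbf X$, whose product is $\mathbf X$. Thus $\mathbf X\overset d=\mathbf Y$.

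Now let $k<r$. Take $\mathbf X$ and $\mathbf Y$ uniform on the orthogonal matrices of order $k+1$ with determinant $1$ and $-1$, respectively. If $\mathbf t$ is a singular matrix of that order, some reflection $\mathbf O=\mathbf O^T$ satisfies $\mathbf t\mathbf O=\mathbf t$. Since $\mathbf X\mathbf O\overset d=\mathbf Y$, we get $\varphi_{\mathbf Y}(\mathbf t)=\varphi_{\mathbf X}(\mathbf t\mathbf O)=\varphi_{\mathbf X}(\mathbf t)$. Padding with zeros gives the required counterexample. ∎

**Proof of Theorem 1.** Conditioning on $\mathbf S$ and using (2), we obtain
$$Ee^{i\sqrt\gamma\langle\mathbf T,\mathbf z\rangle}=E\exp\{-\gamma\operatorname{tr}(\mathbf z^T\mathbf z\mathbf S)/2\}=K(\mathbf z).\tag{6}$$
Expanding the square in Definition 1 proves (i), because $K$ is real.

By continuity, the distance vanishes exactly when $\varphi_{\mathbf X}=\varphi_{\mathbf Y}$ on the support of $\sqrt\gamma\,\mathbf T$. If $\nu>q-1$, then $\mathbf S$ is invertible and this support is the whole space. Otherwise $\nu$ is an integer and the support consists of the matrices of rank at most $\nu$. Lemma 1 then gives (ii). ∎

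**Proof of Theorem 2.** Sufficiency follows from Theorem 1. If $\nu\le p-1$, then $\mathbf T$ has a null vector, so $(\mathbf T+\mathbf T^T)/2$ is neither positive nor negative definite.

Choose a nonzero, real, even, smooth function on $\mathbb S_p$ with compact support inside the set of definite matrices. Its inverse Fourier transform $v$ is real and integrable, with $\int v=0$. The normalized positive and negative parts of $v$ are distinct densities. Their characteristic functions agree outside the definite matrices, so their distance is zero.

The SPD statement follows because $\operatorname{Log}$ is a homeomorphism from the SPD cone onto $\mathbb S_p$. ∎

**Proof of Proposition 1.** By (6), $K(\mathbf x-\mathbf y)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$ for a map $\Phi$ into a real Hilbert space. Let $\mu=E\Phi(\mathbf X)-E\Phi(\mathbf Y)$ and $w(\mathbf x)=\langle\Phi(\mathbf x),\mu\rangle$. Then $\|\mu\|^2=D$, and
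$$Ew(\mathbf X)^2=\langle E\{\Phi(\mathbf X)\otimes\Phi(\mathbf X)\},\mu\otimes\mu\rangle\le\{EK(\mathbf X_1-\mathbf X_2)^2\}^{1/2}D\le\varsigma D.$$
The same bound holds for $\mathbf Y$. With $\Delta_{ij}=K(\mathbf Z_i-\mathbf Z_j)$, the inner sum in (4) is $w(\mathbf Z_i)/n$ or $-w(\mathbf Z_i)/m$. Hence
$$\operatorname{Var}U(\mathbf Z)\le8\varsigma D/n+12\varsigma^2/n^2.$$

Next, $U(\mathbf Z_R)\overset d=\sum_{i\ne j}c_{R_iR_j}\Delta_{ij}$. Expand its square, and group the terms according to whether the two pairs share two, one or no indices. Within each group, $E(c_{R_iR_j}c_{R_kR_l})$ is constant. By the zero row sums in (3), these expectations add up to $2\Sigma$, $-4\Sigma$ and $2\Sigma$ over the three groups. Since $|E\Delta_{ij}\Delta_{kl}|\le\varsigma^2$, we get $EU(\mathbf Z_R)^2\le8\Sigma\varsigma^2$.

On the event $U(\mathbf Z)\ge D/2$, we have $\hat p\le4E\{U(\mathbf Z_R)^2\mid\mathbf Z\}/D^2$. The Chebyshev and Markov inequalities give
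$$P(\hat p>\alpha)\le\frac{4\operatorname{Var}U(\mathbf Z)}{D^2}+\frac{4EU(\mathbf Z_R)^2}{\alpha D^2},$$
which proves the claim. ∎

**Proof of Theorem 3.** (i) Put $h=h_n$, so that $\gamma=h^{-2}$, and let $u=f-g$. The event $\mathbf I\preceq\mathbf S\preceq2\mathbf I$ has positive probability. On it, the conditional Gaussian density of $\mathbf T$ is bounded below on the unit ball. By Plancherel's theorem,
$$D\ge ch^d\int_{\|\mathbf t\|\le1/h}|\hat u(\mathbf t)|^2\,d\mathbf t\ge ch^d\big(\|u\|_2^2-L^2h^{2s}\big).\tag{7}$$
Thus $D\ge cC_0^2h^{2s+d}$ when $C_0\ge2L$. Lemma 2(i) and (ii) give $\varsigma^2\le M\int_{2\Omega}K^2\le C\sigma(h)^2$. By (5), $nD/\varsigma\ge cC_0^2$. Proposition 1 now proves (i) for large $C_0$.

(ii) Take $B$ and $\epsilon_0$ from Lemma 5. Fix any $\gamma>0$, and let $A$ and $J$ be as in that lemma.

Fix a nonzero smooth $\psi$, supported in the interior of $\Omega$, with $|\psi|\le1$ and $\int\psi=0$. For $\epsilon\in(0,1)$, to be chosen below, pick $b\in[\epsilon h_n/2,\epsilon h_n]$ with $1/b$ an integer. Divide $\Omega$ into $b^{-d}$ cubes of side $b$ and centres $\mathbf z_i$. With independent uniform signs $\varepsilon_i$, set
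$$\psi_i(\mathbf z)=\psi\{(\mathbf z-\mathbf z_i)/b\},\qquad v=\sum_i\varepsilon_i\psi_i.$$
The supports are disjoint, so $\|v\|_2=\|\psi\|_2$ and $|v|_k=b^{-k}|\psi|_k$ for integer $k$. Hölder's inequality then gives $|v|_s\le Cb^{-s}$. Take $\delta=cb^s$ with $c$ small. For every choice of signs, the densities $f=1$ and $g=1+\delta v$ on $\Omega$ belong to $\mathcal F(c'\epsilon^s\rho_n)$ for a constant $c'>0$.

We now average $J$ over the signs. The $\psi_i$ are orthogonal with $\|\psi_i\|_2^2\le b^d$. By Lemma 3(a), $A$ has Hilbert–Schmidt norm at most $C$. Therefore
$$E\|Av\|_2^2=\sum_i\|A\psi_i\|_2^2\le Cb^d,\qquad\operatorname{Var}\langle v,Av\rangle=2\sum_{i\ne j}\langle\psi_i,A\psi_j\rangle^2\le Cb^{2d}.$$
By Lemma 3(b),
$$|E\langle v,Av\rangle|\le\sum_i|\langle\psi_i,A\psi_i\rangle|\le\int_{2b\Omega}(|W|\wedge\tau)\le Cb^d/\sigma(b).$$
Put $x=n\delta^2b^d/\sigma(b)$. Since $\sigma$ is bounded, $EJ\le\delta+Cx+Cx^2$. By (5) and $b\le\epsilon h_n$, we have $x\le C\epsilon^{2s+d_\nu/2}$.

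Choose $\epsilon$ small and then $n_0$ large, independently of $\gamma$, so that $EJ\le\epsilon_0$. Some choice of signs then has $J\le\epsilon_0$, and Lemma 5 proves (ii).

(iii) Let
$$v=c\,\det\big(\partial/\partial z_{ij}\big)_{i,j\le\nu+1}\,\psi,$$
with $c>0$ so small that $|v|\le1$. Then $\hat v$ is a nonzero constant times $\hat\psi$ times a minor of order $\nu+1$. Hence $v\ne0$, while $\hat v$ vanishes at all matrices of rank at most $\nu$. In particular $\int v=0$, and (6) gives $K*v=0$ for every $\gamma$.

We claim that $|W|\le\tau$ on $2\Omega$ for large $n$, uniformly in $\gamma\le n^{4/d}$. For $\gamma<1$, this follows from $|W|\le C$. For $\gamma\ge1$, note that $2\nu<k_1$, so $\kappa<d$. By Lemma 2,
$$\int_{2\Omega}(\tau K)^2\ge c\tau^2\gamma^{-\kappa/2}\ge cB^{-2}n^{2-2\kappa/d}\longrightarrow\infty.$$
Since $K\le1$, the number $\lambda$ in (8) is at most $\tau$, and the claim follows.

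Consequently $Av=0$ and $J=\delta$. Fix $0<\delta\le\epsilon_0\wedge1$ with $\delta|v|_s\le L$, and apply Lemma 5. ∎

**Proof of Corollary 1.** We first recall Ingster's lower bound. For the random-sign mixture above, the second moment of the likelihood ratio with respect to the uniform null is
$$E\Big(1+\delta^2b^d\|\psi\|_2^2\sum_i\varepsilon_i\varepsilon_i'\Big)^m\le\exp(m^2\delta^4b^d/2).$$
This is arbitrarily close to one when $b$ is a small multiple of $n^{-2/(4s+d)}$. So no test improves on $n^{-2s/(4s+d)}$.

The rate $\rho_n$ has this order exactly when $2\nu>k_1=p+q-1$, a condition that implies $\nu>q-1$. Theorem 3 now gives the first assertion.

By scaling and Lemma 2,
$$\int_{2\Omega/h}\det(\mathbf I+\mathbf z^T\mathbf z)^{-\nu}\,d\mathbf z\asymp h^{-d}\sigma(h)^2.$$
This stays bounded as $h\to0$ exactly when $2\nu>k_1$. In that case $\varsigma^2\le M\int K^2\le Ch^d$ for arbitrary supports. Inequality (7) does not use the support restriction, so (i) follows.

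For (ii), put $d'=p(p+1)/2$. The orthogonal projection of $\mathbf T$ on $\mathbb S_p$ has a density bounded below near zero. Thus (7) holds with $d'$ in place of $d$ and $CL$ in place of $L$. Use eigenvalue coordinates and the bound $|x-y|\le\{(1+x^2)(1+y^2)\}^{1/2}$ to obtain
$$\int_{\mathbb S_p}\det(\mathbf I+\mathbf z^2)^{-\nu}d\mathbf z=C\int\prod_{i<j}|x_i-x_j|\prod_i(1+x_i^2)^{-\nu}dx\le C\Big\{\int_{\mathbb R}(1+x^2)^{(p-1)/2-\nu}dx\Big\}^p.$$
This is finite because $\nu>p-1\ge p/2$. Hence $\varsigma^2\le Ch^{d'}$, and Proposition 1 applies with $h=n^{-2/(4s+d')}$. ∎

**Proof of Corollary 2.** By Definition 1, $D$ is $(1-\epsilon)^2$ times the distance between $Q_1$ and $Q_2$, which is positive by Theorem 1. Apply Proposition 1 with $\varsigma\le1$. ∎

**Proof of Theorem 4.** (i) For a difference $\mathbf z$ of two observations, the central limit theorem gives
$$\det(\mathbf I+\mathbf z^T\mathbf z/p)=\begin{cases}3^{q-2}(9-4\theta^2)+O_P(p^{-1/2})&\text{within either group},\\3^q+O_P(p^{-1/2})&\text{between groups}.\end{cases}$$
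With probability tending to one, every within-group kernel value therefore exceeds every between-group value, simultaneously for all $\nu$.

For $n=m$ and a given pooled sample, $U$ is a strictly decreasing function of the sum of the $n^2$ between-group values. On the event above, the true split uniquely minimizes this sum, up to exchanging the groups. Hence $\hat p=2/\binom{2n}{n}\le\alpha$.

(ii) The Gram matrix is $\boldsymbol\Gamma=\sum_{j=1}^q\mathbf D_j\mathbf S_j\mathbf D_j$. Here the $\mathbf S_j\sim W_N(p,\mathbf I)$ are independent, and $\mathbf D_j$ is diagonal with $i$th entry the standard deviation in column $j$ of $\mathbf Z_i$. We have $\sum_j\mathbf D_j^2=q\mathbf I$ and $\mathbf D_j\to\mathbf I$.

For fixed $N$, $p^{-1/2}(\mathbf S_j-p\mathbf I)$ converges in total variation to a nondegenerate centred Gaussian matrix $\mathbf M_j$ on $\mathbb S_N$ (Bubeck et al., 2016). So $p^{-1/2}(\boldsymbol\Gamma-pq\mathbf I)$ is within total variation $o(1)$ of $\sum_j\mathbf D_j\mathbf M_j\mathbf D_j$. The latter converges in total variation to $\sum_j\mathbf M_j$, because its covariance converges to a nondegenerate limit. The same limit holds under the null $\theta=0$. The rejection probabilities under the two models thus differ by $o(1)$. ∎

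## Appendix B: Lemmas 2–5

For a symmetric function $F$ on $[0,\infty)^q$, let $F(\mathbf z)$ denote its value at the singular values of $\mathbf z$. Let $\zeta_1,\dots,\zeta_q$ be independent, where $\zeta_j$ has density $k_ju^{k_j-1}$ on $[0,1]$.

**Lemma 2.** *(i) Fix a bounded open neighbourhood $\mathcal N$ of zero. Uniformly over continuous symmetric $F\ge0$ that are nonincreasing in each coordinate, $\int_{\mathcal N}F(\mathbf z)\,d\mathbf z\asymp EF(\zeta)$. The constants may depend on $\mathcal N$.*

*(ii) For $0<b\le1$, $E\prod_j\max(1,\zeta_j/b)^{-2\nu}\asymp\sigma(b)^2$.*

*(iii) Let $F=(\lambda K)\wedge\tau$. Uniformly in $\gamma,\lambda,\tau>0$ and $0<b\le1$,*
$$\int_{2b\Omega}F\le\frac{Cb^d}{\sigma(b)}\Big(\int_{2\Omega}F^2\Big)^{1/2}.$$

**Proof.** (i) Dilating a centred ball by $t\ge1$ multiplies the integral by a factor between $1$ and $t^d$. So it suffices to treat the unit ball of the operator norm. The singular-value integration formula gives
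$$\int_{\|\mathbf z\|_{\rm op}\le1}F=C\int_{1\ge x_1\ge\dots\ge x_q\ge0}F(x)\prod_jx_j^{p-q}\prod_{i<j}(x_i^2-x_j^2)\,dx.$$
The weight is at most $\prod_jx_j^{k_j-1}$, which proves the upper bound.

For the lower bound, restrict to $x_j=2^{-j}u_j$ with $1\ge u_1\ge\dots\ge u_q\ge0$. There $F(x)\ge F(u)$, and the weight is at least $c\prod_ju_j^{k_j-1}$. Because $k_j$ decreases in $j$, the decreasing order maximizes this product among rearrangements of $u$. The ordered region therefore contributes at least $1/q!$ of $EF(\zeta)$.

(ii) The $j$th factor has expectation $b^{k_j}+k_jb^{2\nu}\int_b^1u^{k_j-1-2\nu}du$. This has order $b^{k_j\wedge2\nu}$, with an extra factor $\log(e/b)$ when $k_j=2\nu$.

(iii) Let $\odot$ denote coordinatewise multiplication. Since $1+\gamma x^2y^2\le\max(1,x)^2(1+\gamma y^2)$,
$$F(x\odot y)\ge F(y)\prod_j\max(1,x_j)^{-\nu}.$$
Fix $u\in(0,1]^q$. The event that $\zeta_j\le u_j$ for all $j$ has probability $\prod_ju_j^{k_j}$. Given this event, $\zeta$ has the unconditional law of $u\odot\zeta=(\zeta/b)\odot(bu)$. By (ii),
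$$EF(\zeta)^2\ge c\,\sigma(b)^2F(bu)^2\prod_ju_j^{k_j}.$$
Solve for $F(bu)$ and integrate over $u$ with respect to the law of $\zeta$. Since $E\prod_j\zeta_j^{-k_j/2}=2^q$, we obtain
$$EF(b\zeta)\le C\sigma(b)^{-1}\{EF(\zeta)^2\}^{1/2}.$$
Apply (i) to $F(b\,\cdot)$ and to $F^2$. ∎

By (3), $\hat p$ is unchanged when $K$ is multiplied by a positive constant or shifted by a constant. Given $\tau\ge1$, we normalize the kernel as
$$W=\begin{cases}(K-1)/\gamma,&\gamma<1,\\\lambda K,&\gamma\ge1,\end{cases}\qquad\lambda=\min\Big\{t>0:\int_{2\Omega}\{(tK)\wedge\tau\}^2=1\Big\}.\tag{8}$$
The minimum exists because the integral increases continuously from $0$ to $2^d\tau^2$. For $\gamma<1$, the bound $0\le1-K(\mathbf z)\le\nu\gamma\|\mathbf z\|^2/2$ gives $|W|\le C$ on $2\Omega$. Let $U_W$ be the statistic with kernel $W$, and put
$$H_{ij}=W(\mathbf X_i-\mathbf X_j)+W(\mathbf Y_i-\mathbf Y_j)-W(\mathbf X_i-\mathbf Y_j)-W(\mathbf Y_i-\mathbf X_j).$$

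**Lemma 3.** *The following hold uniformly in $\gamma>0$ and $\tau\ge1$.*

*(a) $\int_{2\Omega}(|W|\wedge\tau)^2\le C$.*

*(b) $\int_{2b\Omega}(|W|\wedge\tau)\le Cb^d/\sigma(b)$ for $0<b\le1$.*

*(c) If all observations are i.i.d. uniform on $\Omega$, then $E(|H_{12}|\wedge\tau)^2\ge c$.*

**Proof.** For $\gamma<1$, (a) and (b) follow from the boundedness of $W$ and $\sigma$. For $\gamma\ge1$, they follow from (8) and Lemma 2(iii).

For (c), let $\mathbf y_0\in\mathbb R^{p\times q}$ have diagonal entries $3/8$ and all other entries zero. Consider the event
$$\|\mathbf X_i\|_{\rm op}\le1/16,\qquad\|\mathbf Y_i-\mathbf y_0\|_{\rm op}\le1/16,\qquad i=1,2.$$
Both balls lie in $\Omega$. On this event, within-group differences have all singular values at most $1/8$. Between-group differences have all singular values at least $1/4$. Each between-group value of $K$ is therefore at most $\vartheta$ times each within-group value, where
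$$\vartheta=\Big(\frac{1+\gamma/64}{1+\gamma/16}\Big)^{\nu q/2},\qquad1-\vartheta\ge c(1\wedge\gamma).$$

For $\gamma<1$, this gives $H_{12}\ge\gamma^{-1}(1-\vartheta)K(\mathbf X_1-\mathbf X_2)\ge c$ on the event, proving (c).

For $\gamma\ge1$, it gives $H_{12}\ge cW(\mathbf X_1-\mathbf X_2)$. Restrict further to $\|\mathbf X_2\|_{\rm op}<1/32$ and $\|\mathbf X_1-\mathbf X_2\|_{\rm op}<1/32$. Then Lemma 2(i) and (8) yield
$$E(|H_{12}|\wedge\tau)^2\ge c\int_{\|\mathbf z\|_{\rm op}<1/32}(W\wedge\tau)^2\ge c.\qquad∎$$

The next proof uses a theorem of Razborov and Viola (2013), stated as Theorem 1.3 in Meka et al. (2016). Suppose that a multilinear quadratic polynomial in independent uniform signs has $k$ quadratic monomials in pairwise disjoint variables, each with coefficient at least $1$ in absolute value. Then it falls in any open interval of length $1$ with probability at most $Ck^{-1/16}$, for a universal $C$.

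**Lemma 4.** *There is $c_2>0$ with the following property. Let $B\ge1$ be an integer, $n\ge2B$ and $\tau=\lfloor n/(2B)\rfloor$. If $\mathbf Z'$ is an i.i.d. uniform pooled sample on $\Omega$, then for every $\gamma>0$,*
$$P\{|U_W(\mathbf Z'_R)-U_W(\mathbf Z')|\le c_2/(Bn)\}\le CB^{-1/16}.$$

**Proof.** Write $\mathbf X_i,\mathbf Y_j$ for the entries of $\mathbf Z'$. Choose disjoint blocks $I_1,\dots,I_{2B}\subset\{1,\dots,n\}$, each of size $\tau$. The variables
$$\Xi_a=\sum_{i\in I_{2a-1}}\sum_{j\in I_{2a}}H_{ij},\qquad a=1,\dots,B,$$
are i.i.d. We first show that, for a constant $c_1>0$,
$$P(|\Xi_1|\ge c_1\tau)\ge c_1.\tag{9}$$

Put $\chi_{ij}=(|H_{ij}|\wedge\tau)^2$ and $V=\sum_{I_1\times I_2}\chi_{ij}$. Lemma 3(c) gives $EV\ge c\tau^2$. Lemma 3(a) gives $E(\chi_{ij}\mid\mathbf X_i,\mathbf Y_i)\le C$, and likewise for $j$. Also $\chi_{ij}\le\tau^2$. Separating pairs with no, one or two common indices, we get
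$$EV^2\le C(\tau^4+\tau^3+\tau^4).$$
By the Paley–Zygmund inequality, $P(V\ge c\tau^2)\ge c$.

Exchanging $\mathbf X_i$ with $\mathbf Y_i$ changes the sign of $H_{ij}$. So $\Xi_1$ has the law of $\sum_{I_1\times I_2}\xi_i\xi_jH_{ij}$ for independent uniform signs $\xi_i$. Given the data, this sum has second moment $\sum H_{ij}^2\ge V$. Its fourth moment is at most $9(\sum H_{ij}^2)^2$, by Khintchine's inequality in each block. A second use of the Paley–Zygmund inequality proves (9).

Now take independent uniform signs $\varepsilon_1,\dots,\varepsilon_{2B}$. Let $\pi_\varepsilon$ exchange $\mathbf X_i$ and $\mathbf Y_i$ for all $i$ in the blocks with negative sign. Given the data, $U_W(\mathbf Z'_{\pi_\varepsilon})$ is a multilinear polynomial of degree at most two in $\varepsilon$. The coefficient of $\varepsilon_{2a-1}\varepsilon_{2a}$ is
$$\frac12\Big\{\frac1{n(n-1)}+\frac1{m(m-1)}+\frac2{nm}\Big\}\Xi_a.$$
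By (9) and Chebyshev's inequality, with probability at least $1-C/B$, at least $c_1B/2$ of these coefficients have absolute value at least $c_1\tau/(2n^2)\ge c_1/(8Bn)$. On that event, the Razborov–Viola theorem with $c_2=c_1/32$ gives
$$\sup_xP\{|U_W(\mathbf Z'_{\pi_\varepsilon})-x|\le c_2/(Bn)\mid\mathbf Z'\}\le CB^{-1/16}.$$
Finally, $(\mathbf Z'_{\pi_\varepsilon},\mathbf Z'_R)\overset d=(\mathbf Z',\mathbf Z'_R)$ by exchangeability. Condition on $(\mathbf Z',R)$ and take $x=U_W(\mathbf Z'_R)$. ∎

**Lemma 5.** *Given $\eta>0$, there are an integer $B$ and $\epsilon_0>0$ such that the following holds for all $2B\le n\le m\le\Lambda n$ and $\gamma>0$.*

*Put $\tau=\lfloor n/(2B)\rfloor$ and $\overline W=\max(-\tau,W\wedge\tau)$. Let $A$ be the operator on $L^2(\Omega)$ with kernel $\overline W(\mathbf x-\mathbf y)$. Suppose that $v:\Omega\to[-1,1]$ has integral zero, $0<\delta\le1$, and*
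$$J:=\delta+n\delta^2\|Av\|_2^2+n^2\delta^4\langle v,Av\rangle^2\le\epsilon_0.$$
*Then $\operatorname{Pow}_\gamma(1,1+\delta v)\le\alpha+\eta$.*

**Proof.** Start with an i.i.d. uniform sample $\mathbf Z'$. Independently with probability $\delta$, replace each of its last $m$ entries by a fresh draw from the density $1+v$. The result $\mathbf Z$ is a sample from the alternative. Given the replacement indicators, its entries are independent with densities at most $2$.

Fix a permutation $\pi$. We bound $U_W(\mathbf Z_\pi)-U_W(\mathbf Z'_\pi)$, to which only pairs with a replaced entry contribute. By Lemma 3(a) and Markov's inequality, the probability that some such pair has $|W|>\tau$, in either sample, is at most
$$C\delta N^2/\tau^2\le CB^2\delta.$$
Outside this event we may replace $W$ by $\overline W$. By the zero row sums in (3), we may then replace $\overline W$ by
$$\widetilde W(\mathbf x,\mathbf y)=\overline W(\mathbf x-\mathbf y)-A1(\mathbf x)-A1(\mathbf y)+\langle1,A1\rangle.$$
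The difference becomes $\sum_{i\ne j}c^\pi_{ij}\Delta_{ij}$, where the permuted coefficients $c^\pi_{ij}$ satisfy (3) and (4), and
$$\Delta_{ij}=\widetilde W(\mathbf Z_i,\mathbf Z_j)-\widetilde W(\mathbf Z'_i,\mathbf Z'_j).$$

Lemma 3(a) gives $\|\widetilde W\|_{L^2(\Omega^2)}\le C$. Since $\Delta_{ij}=0$ unless entry $i$ or $j$ is replaced, $E\Delta_{ij}^2\le C\delta$. With $\delta_j=\delta I\{j>n\}$, direct integration gives
$$E(\Delta_{ij}\mid\mathbf Z_i,\mathbf Z'_i)=\delta_j\{Av(\mathbf Z_i)-\langle1,Av\rangle\},\qquad E\Delta_{ij}=\delta_i\delta_j\langle v,Av\rangle.$$
By (3) and (4), with $\omega_i=(\mathbf Z_i,\mathbf Z'_i)$,
$$E\Big(\sum_{i\ne j}c^\pi_{ij}\Delta_{ij}\Big)^2\le C\Big\{\delta^4\langle v,Av\rangle^2+\frac{\delta^2\|Av\|_2^2}{n}+\frac{\delta}{n^2}\Big\}=\frac{CJ}{n^2}.$$
Consequently, uniformly in $\pi$,
$$P\{|U_W(\mathbf Z_\pi)-U_W(\mathbf Z'_\pi)|>c_2/(2Bn)\}\le CB^2J.\tag{10}$$

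The indicators of $U_W(\mathbf Z_R)\ge U_W(\mathbf Z)$ and $U_W(\mathbf Z'_R)\ge U_W(\mathbf Z')$ can differ only on the event in Lemma 4, or on the event in (10) for $\pi=R$ or the identity. Hence
$$E|\hat p(\mathbf Z)-\hat p(\mathbf Z')|\le CB^{-1/16}+CB^2J.$$
Choose $B$ large and then $\epsilon_0$ small, so that the right side is at most $\eta^2/4$. Since $\hat p(\mathbf Z')$ is a valid $p$-value,
$$P\{\hat p(\mathbf Z)\le\alpha\}\le P\{\hat p(\mathbf Z')\le\alpha+\eta/2\}+\frac2\eta\cdot\frac{\eta^2}4\le\alpha+\eta.\qquad∎$$

## References

L. Baringhaus and C. Franz. On a new multivariate two-sample test. *Journal of Multivariate Analysis*, 88, 2004.

C. Bélisle, J.-C. Massé, and T. Ransford. When is a probability measure determined by infinitely many projections? *Annals of Probability*, 25, 1997.

S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.

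J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20, 2007.

P. R. Gerber, T. Jiang, Y. Polyanskiy, and R. Sun. Density estimation using the perceptron. arXiv:2312.17701, 2024.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

O. Hagrass, B. K. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Annals of Statistics*, 52, 2024.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 1987.

I. Kim, S. Balakrishnan, and L. Wasserman. Robust multivariate nonparametric tests via projection averaging. *Annals of Statistics*, 48, 2020.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 50, 2022.

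T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *Journal of Machine Learning Research*, 25, 2024.

J. Liu, J. Li, J. You, and R. Zhang. Two-sample robust nonparametric tests for matrix-valued data: a double projection-averaging method. Manuscript.

R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12, 2016. arXiv:1507.00829.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

F. Ouimet. A two-sample test for symmetric positive definite matrix distributions using Wishart kernel density estimators. arXiv:2603.13935, 2026.

E. Ournycheva and B. Rubin. The Radon transform of functions of matrix argument. arXiv:math/0406573, 2004.

A. Razborov and E. Viola. Real advantage. *ACM Transactions on Computation Theory*, 5, 2013.

A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. *Journal of Machine Learning Research*, 24, 2023.

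B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11, 2010.

G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.

C. Zhu and X. Shao. Interpoint distance based two sample tests in high dimension. *Bernoulli*, 27, 2021.
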